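# How Many Variables Must Be Observed Together to Learn a Bayesian Network at the Fast Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the structure of a Bayesian network with $d$ binary variables and in-degree $k\ge2$, when each sample reveals only $l$ variables chosen by the learner. If the data come from such a network and are fully observed, about $1/\epsilon$ samples suffice to find an $\epsilon$-optimal structure. We ask how large $l$ must be for this rate to survive. We prove that, up to a logarithmic factor, the minimax sample complexity grows as $\epsilon^{-\alpha}$, where $\alpha=\alpha(d,k,l)$ is rational and is the same for active and non-adaptive learners. For $d\ge 3k+3$, we show that $\alpha=2$ exactly when $l\le 2k+1$, and that $\alpha=2-\Theta(l/(kd))$ for $2k+2\le l\le 0.99d$, with absolute constants. Thus, for a large constant in-degree, hiding one percent of the variables nearly doubles the exponent. Hiding a fraction $1/(8k^2)$ of them leaves it equal to one.

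## 1. Introduction

This work concerns structure learning of Bayesian networks when only $l$ of the $d$ variables can be measured in each sample. The setting is due to Ben-David and Sabato (2021). The learner decides what to measure before each draw, and must return a directed acyclic graph (DAG) of in-degree at most $k$ whose score is within $\epsilon$ of the optimum. They take $l=k+1$, which suffices for estimating every score. Their worst-case bounds scale as $1/\epsilon^2$.

With complete samples one can do much better in the *realizable* case, where the distribution really is a network of in-degree $k$. There, about $1/\epsilon$ samples suffice. The individual scores are not estimated more accurately. Rather, the errors of competing structures cancel, because they are computed from the same samples. Limited observation breaks this coupling, and we ask how large $l$ must be to restore it. A natural guess is $l=2k+2$, which allows two competing families to be observed side by side. For trees, a constant $l$ is indeed enough.

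We show that for $k\ge 2$, the value $2k+2$ is only where the improvement begins. The exponent of $1/\epsilon$ equals $2$ up to $l=2k+1$. It then decreases as $2-\Theta(l/(kd))$, and this remains valid for as long as any fixed fraction of the variables is hidden. The fast rate therefore requires observing a number of variables linear in $d$, even though the score is a sum of terms that involve $k+1$ variables each.

The upper bound uses $k+1$ observed variables to detect a difference between two networks, and the others to isolate a rare event on which this difference occurs. The main challenge is the matching lower bound. It requires two networks that differ only when $\Omega(d)$ rare events occur together, although every observation can be explained by $O(l/k)$ such events. We build them from a sparse integer system of linear size that enforces a global divisibility constraint while revealing little about it locally.

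**Paper structure.** Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 states the main theorem and reduces it to a question about pairs of networks. Section 5 bounds the exponent from above, Section 6 constructs the hard distributions, and Section 7 completes the proof. Section 8 discusses limitations. Two combinatorial lemmas are proved in the appendices.

## 2. Related work

Ben-David and Sabato (2021) show that $\widetilde O(d^{k+3}/\epsilon^2)$ samples suffice for $l=k+1$ and constant $k$, without assuming realizability. On a class of stable distributions, their active algorithm saves a factor of up to $\widetilde\Omega(d^3)$. They leave larger values of $l$ for future work. Liu and Chen (2026) study recovery from marginal tables of a fixed strictly positive distribution. Our bounds are uniform over distributions.

For fully observed trees, Bhattacharyya et al. (2021) prove that the sample complexity is $\widetilde\Theta(d/\epsilon)$ in the realizable case and $\widetilde\Theta(d^2/\epsilon^2)$ in general. They also identify the cancellation of errors described above.

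The closest technical work compares networks through their marginals. Daskalakis and Pan (2017) bound the squared Hellinger distance linearly in those of small marginals, for two networks on the same DAG and for any two trees. For arbitrary pairs of DAGs, Canonne et al. (2026) test closeness using marginals of size $k+1$. For total variation distance $\tau$, their bound includes a term $d^2/\tau^4$, which corresponds to the exponent $2$ here. Straszak and Vishnoi (2019) study the related stability of maximum-entropy distributions. We know of no earlier bound that describes how the exponent varies with the size of the marginals.

Our proofs borrow several known devices. The sign argument in Lemma 4 is the one behind the boundedness of scaled projections (Stewart, 1989). Hiding a computation from an observer of some of its wires is the theme of Ishai et al. (2003). Appendix A uses self-correction (Blum et al., 1993), conservation constraints on expanders (Urquhart, 1987), and expander pruning (see Saranurak and Wang, 2019). Appendix B uses expander amplification (Alon et al., 1992) and modular sums of partly fixed bits (Kamp and Zuckerman, 2007).

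## 3. Setting and Notation

Throughout, $k\ge2$, $d\ge3k+3$ and $k+1\le l\le d$. Let $\mathcal G_{d,k}$ be the set of DAGs on $[d]$ with in-degree at most $k$. Let $\mathcal B_{d,k}$ be the set of distributions on $\{0,1\}^d$ that factorize over one of them. A *family* consists of a variable $X_i$ and its parent set $\Pi_i$.

The score of $G$ under $P$ is $\mathcal S(G)=-\sum_iH(X_i\mid\Pi_i)$, and $\mathcal S^*$ is its maximum over $\mathcal G_{d,k}$. For $P\in\mathcal B_{d,k}$, we have the standard identity
$$\mathcal S^*-\mathcal S(G)=\min\{\mathrm{KL}(P\|R): R\text{ factorizes over }G\}.\tag{1}$$
We call $G$ *$\epsilon$-optimal* if this quantity is at most $\epsilon$.

In each round, the learner selects a set $S$ of $l$ variables and receives an independent draw from the marginal $P_S$. The selection may be random and may depend on earlier draws. Let $N(\epsilon)$ be the least number of rounds with which some learner returns an $\epsilon$-optimal graph with probability at least $2/3$, for every $P\in\mathcal B_{d,k}$.

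From here on, $O,\Omega,\Theta$ refer to a limit in which a real parameter ($\epsilon$, $t$ or $\lambda$) tends to zero, and their constants may depend on $d,k,l$. In contrast, $C$ denotes an absolute constant and $C_\eta$ depends only on $\eta$. Their values may change between statements.

Define
$$h(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad h_l(P,Q)=\max_{|S|\le l}h(P_S,Q_S).$$
The function $\sqrt h$ is a metric that does not increase under randomized maps, and $\mathrm{TV}^2\le h\le\min(2\,\mathrm{TV},\mathrm{KL},\chi^2)$. We use two further facts.

- **(F1)** (Birgé and Massart, 1998, Lemma 5.) $\mathrm{KL}(P\|Q)\le\big(2+\log\max_x \frac{P(x)}{Q(x)}\big)h(P,Q)$.
- **(F2)** (Daskalakis and Pan, 2017, Theorem 2.1.) Partition the variables into blocks $B_1,B_2,\dots$. Suppose that under both $P$ and $Q$, each $B_j$ depends on the earlier blocks only through a subset $\Pi_j$ of their variables. Then $h(P,Q)\le\sum_j h(P_{B_j\cup\Pi_j},Q_{B_j\cup\Pi_j})$.

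## 4. The Sample Complexity

The following theorem is our main result.

**Theorem 1.** *There is a rational number $\alpha=\alpha(d,k,l)\in[1,2]$ such that*
$$N(\epsilon)=\Omega(\epsilon^{-\alpha})\quad\text{and}\quad N(\epsilon)=O\big(\epsilon^{-\alpha}\log^\alpha(1/\epsilon)\big).$$
*The upper bound is attained by a non-adaptive learner. Moreover:*

1. *$\alpha=2$ if and only if $l\le2k+1$.*
2. *For every $\eta\in(0,1)$, if $2k+2\le l\le(1-\eta)d$, then*
$$2-C_\eta\frac{l}{kd}\;\le\;\alpha\;\le\;2-\frac15\cdot\frac{l}{kd}.$$
3. *If $l\ge\big(1-\frac1{8k^2}\big)d$, then $\alpha=1$.*

We first show that $N(\epsilon)$ is governed by the function
$$\omega(t)=\min\{h_l(P,Q): P,Q\in\mathcal B_{d,k},\ h(P,Q)\ge t\},\qquad 0<t\le1.$$
The minimum exists because $\mathcal B_{d,k}$ is compact. Consider the following non-adaptive learner.

1. Draw $n$ samples from each set $S$ of size $l$, and form the empirical distributions $\hat P_S$.
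2. Find $Q\in\mathcal B_{d,k}$ that minimizes $\max_S h(\hat P_S,Q_S)$, and return a graph $G\in\mathcal G_{d,k}$ over which $Q$ factorizes.

**Lemma 2.** *If $n\,\omega(t)>12\cdot2^l\binom dl$, then with probability at least $2/3$,*
$$\mathcal S^*-\mathcal S(G)\le 6dt\,(2+d\log(2/t)).$$

*Proof.* We have $\mathbb E\,h(\hat P_S,P_S)\le\mathbb E\,\chi^2(\hat P_S\|P_S)\le2^l/n$. By Markov's inequality, with probability at least $2/3$ all these distances are at most $\tau=3\cdot2^l\binom dl/n$. The same then holds for $Q$. Hence $h_l(P,Q)\le4\tau<\omega(t)$, and so $h(P,Q)<t$.

Replace each conditional probability $q$ of $Q$ by $(1-t)q+t/2$. The resulting $Q'$ factorizes over $G$, is at least $(t/2)^d$ everywhere, and satisfies $\mathrm{TV}(Q,Q')\le dt$. Thus $h(P,Q')\le2t+4dt\le6dt$. Now apply (F1) and (1). ∎

The next lemma gives a converse for all learners.

**Lemma 3.** *If $P,Q\in\mathcal B_{d,k}$ satisfy $h(P,Q)>24d\epsilon+9d\,h_{k+1}(P,Q)$, then $N(\epsilon)\ge1/(9h_l(P,Q))$.*

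*Proof.* Suppose that some $G$ is $\epsilon$-optimal for both. By (1), there are $P',Q'$ that factorize over $G$, with $h(P,P')\le\epsilon$ and $h(Q,Q')\le\epsilon$. By (F2) and the triangle inequality,
$$h(P,Q)\le6\epsilon+3d\,h_{k+1}(P',Q')\le6\epsilon+9d\,\big(2\epsilon+h_{k+1}(P,Q)\big).$$
This contradicts the hypothesis. Therefore the transcripts of a successful learner under $P$ and $Q$ have total variation distance at least $1/3$.

Whatever set is selected, one round multiplies the affinity $1-h/2$ of the transcripts by at least $1-h_l(P,Q)/2$. After $N$ rounds, their distance $h$ is thus at most $Nh_l(P,Q)$. It must also be at least $1/9$. ∎

## 5. Upper Bounds on the Exponent

A *cylinder* is an event that fixes the values of $k+1$ variables. Call a function on $\{0,1\}^d$ a *local product* if it is a finite product of nonnegative functions of at most $k+1$ variables each. We write $p(B)=\sum_{x\in B}p(x)$.

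**Lemma 4.** *There is $K=K(d,k)\ge1$ such that all local products $p,q$ satisfy $\|p-q\|_1\le K\max_B|p(B)-q(B)|$, where $B$ ranges over cylinders.*

*Proof.* Let $\mathcal W$ be the span of the indicators of cylinders. Its members have finitely many sign patterns. For each pattern, fix one $w\in\mathcal W$ that has this pattern and whose nonzero values have absolute value at least one. Fix also an expansion $w=\sum_Bc_B\mathbf 1_B$. Let $K\ge 1$ bound $\sum_B|c_B|$ for all these choices.

If all factors of $p$ and $q$ are positive, then $p-q$ has the same sign pattern as $\log p-\log q\in\mathcal W$. For the corresponding $w$,
$$\|p-q\|_1\le\langle w,p-q\rangle\le K\max_B|p(B)-q(B)|.$$
The general case follows by adding a positive constant to each factor and letting it tend to zero. ∎

Restricting a network to fixed values of some variables gives another local product. This lets us apply Lemma 4 inside a rare event.

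**Lemma 5.** *Let $s=\lfloor l/(k+1)\rfloor-1$. Then $\omega(t)=\Omega(t^{2-s/d})$.*

*Proof.* Let $h(P,Q)\ge t$. Choose $x$ such that $\theta:=(\sqrt{P(x)}-\sqrt{Q(x)})^2\ge2^{-d}t$. Without loss of generality, $p:=P(x)\ge Q(x)$. Then $p\ge\theta$ and $P(x)-Q(x)\ge\sqrt{\theta p}$.

The number $p$ is a product of $d$ conditional probabilities, one for each family of $P$. The $s$ smallest have product at most $p^{s/d}$. Let $A$ be the event that the sample agrees with $x$ on these $s$ families. Generating the variables in topological order shows that $P(A)\le p^{s/d}$.

Apply Lemma 4 to $P\mathbf 1_A$ and $Q\mathbf 1_A$. It gives a cylinder $B$ with
$$\Delta:=|P(A\cap B)-Q(A\cap B)|\ge\sqrt{\theta p}/K.$$
The event $A\cap B$ depends on at most $(s+1)(k+1)\le l$ variables. Therefore
$$h_l(P,Q)\ge\frac{\Delta^2}{2P(A\cap B)+2Q(A\cap B)}\ge\frac{\Delta^2}{4P(A)+2\Delta}\ge\min\Big\{\frac{\theta p^{1-s/d}}{8K^2},\frac{\theta}{4K}\Big\}\ge\frac{\theta^{2-s/d}}{8K^2}.\qquad∎$$

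When few variables are hidden, two observation sets suffice.

**Lemma 6.** *If $d-l\le d/(8k^2)$, then $\omega(t)\ge t/2$.*

*Proof.* Join two variables if they share a family in the DAG of $P$ or in that of $Q$. This graph has average degree at most $2k(k+1)$. By Turán's theorem, it has an independent set of size at least $d/(2k^2+2k+1)\ge2(d-l)$.

Take disjoint subsets $R_1,R_2$ of this set, each of size $d-l$, and let $V=[d]\setminus(R_1\cup R_2)$. No family meets both $R_1$ and $R_2$, so they are independent given $V$ under both distributions. Apply (F2) to the blocks $V\cup R_1$ and $R_2$, with $\Pi_2=V$. This gives $h(P,Q)\le2h_l(P,Q)$. ∎

## 6. A Class of Hard Distributions

All the constructions below may be padded with variables that are always zero.

### 6.1 Observing at most $2k+1$ variables

The first pair applies secret sharing to a bit and a slightly noisy copy of it. Such copies also appear in Bhattacharyya et al. (2021, Figure 1b) and in the stable distributions of Ben-David and Sabato (2021).

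**Lemma 7.** *For $\lambda\in(0,1)$, there are $P,Q\in\mathcal B_{d,k}$ with $h(P,Q)=\Theta(\lambda)$ and $h_{2k+1}(P,Q)=O(\lambda^2)$.*

*Proof.* Draw independent bits $a\sim\mathrm{Bern}(1/3)$ and $r\sim\mathrm{Bern}(\lambda)$. Draw $A,R\in\{0,1\}^{k+1}$ uniformly, subject to having parities $a$ and $r$. Let $B=A\oplus R$, whose parity is $b=a\oplus r$. Let $P$ be the law of $(A,R,B)$, and let $Q$ be the law of $(B,R,A)$. The last bits of $A$ and $R$ need $k$ parents each, and each bit of $B$ needs two. Hence $P,Q\in\mathcal B_{d,k}$.

Given the parities of the three blocks, $P$ and $Q$ coincide. The laws of the parities differ only when $r=1$. Thus $h(P,Q)=\lambda\,h(\mathrm{Bern}(1/3),\mathrm{Bern}(2/3))$.

If $|S|\le2k+1$, then for some $i$, the set $S$ contains the $i$th bit of at most one block. Flipping the $i$th bits of two other blocks preserves the observation and the relation $A\oplus R\oplus B=0$, and it flips two parities. So the conditional law of the observation given the parities depends only on the remaining parity. That parity either has the same law under $P$ and $Q$, or is Bernoulli with parameter $1/3$ under one and $(1+\lambda)/3$ under the other. Hence $h(P_S,Q_S)=O(\lambda^2)$. ∎

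### 6.2 Observing a constant fraction of the variables

**Theorem 8.** *If $l\le(1-\eta)d$, then $\omega(t)=O\big(t^{2-C_\eta l/(kd)}\big)$.*

The proof uses three lemmas. The first, proved in Appendix A, provides the integer system.

**Lemma 9.** *Let $M=m^4$ for an integer $m\ge2$. There is a system of at most $CM$ homogeneous linear equations in at most $CM$ unknowns $z_e\in\{-1,0,1\}$, with at most $C$ unknowns per equation, and a set $U$ of $M$ unknowns, such that the following hold. Write $g(z)=\sum_{e\in U}z_e$ and $\mathrm{cost}(z)=\sum_{e\in U}|z_e|$.*

1. *Every solution has $g(z)\in\{-M,0,M\}$, and some solution has $g(z)=M$.*
2. *For every solution $z$ and every set $T$ of unknowns, some solution of cost at most $C|T|$ agrees with $z$ on $T$.*

We turn this system into two networks by running a reversible computation in its two directions.

**Lemma 10.** *For every $n\ge C$, there are $M\ge n/C$ and distributions $P,Q\in\mathcal B_{n,2}$, indexed by $\lambda\in(0,1/4)$, such that:*

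1. *$h(P,Q)=\Theta(\lambda^M)$ and $\|P-Q\|_1=O(\lambda^M)$.*
2. *If $P(y)\ne Q(y)$ and $T\subseteq[n]$, then some $y'$ that agrees with $y$ on $T$ has $P(y')=\Omega(\lambda^{C|T|})$.*

*Proof.* Take the system of Lemma 9, and encode each unknown by two bits, $z_e=x_e^+-x_e^-$. Let $\mu$ be the following product distribution on these bits. For $e\in U$, we have $x_e^+\sim\mathrm{Bern}(2\lambda)$ and $x_e^-\sim\mathrm{Bern}(\lambda)$. All other bits are uniform.

Set $F(x)=1$ if no pair $(x_e^+,x_e^-)$ equals $(1,1)$ and $z$ solves the system. Otherwise set $F(x)=0$. Let $\phi(x)$ swap the two bits of every pair if $F(x)=1$, and let $\phi(x)=x$ otherwise. The system is homogeneous, so $\phi$ preserves $F$ and is an involution.

Compute $\phi$ by the following circuit of fan-in two. Each condition in the definition of $F$ is tested by a subcircuit of constant size. A chain of AND gates combines the results into $F$. Each output is then computed from $F,x_e^+,x_e^-$ by a subcircuit of constant size. Let $w(x)$ list the internal wires, and define
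$$\Xi(x)=\big(x,\ w(x),\ \phi(x),\ w(\phi(x))\big).$$
This vector has at most $CM$ coordinates. Choose the largest $m$ for which $Cm^4\le n$, and pad to length $n$.

Let $P$ and $Q$ be the laws of $\Xi(x)$ and $\Xi(\phi(x))$, respectively, for $x\sim\mu$. Under $P$, each coordinate is either an independent root or a function of at most two earlier coordinates. Thus $P\in\mathcal B_{n,2}$. Since $\phi$ is an involution, $Q$ is obtained from $P$ by exchanging the two halves of $\Xi$. Thus $Q\in\mathcal B_{n,2}$ as well.

We have $P(\Xi(x))=\mu(x)$ and $Q(\Xi(x))=\mu(\phi(x))$. These are equal if $F(x)=0$. If $F(x)=1$, their ratio is $\beta^{g(z)}$, where $\beta=2(1-\lambda)/(1-2\lambda)\ge2$. So $P$ and $Q$ differ exactly at the solutions with $g(z)=\pm M$. Such solutions exist and have cost $M$. At each of them, both probabilities are $\Theta(\lambda^M)$ and they differ by a factor of at least two. This proves part 1.

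On the set $\{F=1\}$, all the wires of both AND chains equal one. On this set, every coordinate of $\Xi(x)$ is therefore a function of at most $C$ unknowns. Given $y=\Xi(x)$ and $T$ as in part 2, apply Lemma 9(2) to the unknowns that determine the coordinates in $T$. This gives a solution of cost at most $C|T|$. If $x'$ encodes it, then $y'=\Xi(x')$ has the required properties. ∎

Lemma 10 already gives Theorem 8 for bounded $k$. To gain the factor $k$, we encode the variables so that $l$ observations constrain only about $l/k$ of them.

**Definition 11.** A map $\gamma:\{0,1\}^D\to\{0,1\}^n$ is an *$(l,l')$-mask* if for every $S\subseteq[D]$ with $|S|\le l$, there is $T\subseteq[n]$ with $|T|\le l'$ such that the following holds. For every $\rho$ and every $u\in\{0,1\}^n$ that vanishes on $T$, some $\rho'$ agrees with $\rho$ on $S$ and satisfies $\gamma(\rho')=\gamma(\rho)\oplus u$.

The next lemma is proved in Appendix B.

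**Lemma 12.** *If $C_\eta\le q\le l\le(1-\eta)d$, then for some $n\ge d/C_\eta$ there is an $(l,C_\eta l/q)$-mask $\gamma:\{0,1\}^{d-n}\to\{0,1\}^n$ in which each output depends on at most $q$ inputs.*

*Proof of Theorem 8.* We may assume that $d$ exceeds any given constant depending on $\eta$. Otherwise, since $l/(kd)\ge1/d$, a large enough $C_\eta$ makes the claimed exponent at most one, and Lemma 7 applies.

Let $q=\lfloor(k-2)/3\rfloor$, and suppose first that $q$ is large enough for Lemma 12. Take its mask $\gamma$, for which $l'\le C_\eta l/k$. Take $P,Q$ from Lemma 10 on $n$ variables. Let $\tilde P$ and $\tilde Q$ be the laws of
$$(Y\oplus\gamma(\rho),\ \rho),$$
where $\rho$ is uniform and $Y$ is drawn independently from $P$ or $Q$, respectively.

Generate $\rho$ first, and then the masked variables in topological order. A masked variable needs at most two masked parents and the inputs of at most three outputs of $\gamma$. The in-degree is therefore at most $2+3q\le k$. The map $(y,\rho)\mapsto(y\oplus\gamma(\rho),\rho)$ is a bijection, so Lemma 10(1) also holds for $\tilde P,\tilde Q$.

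Fix $S$ with $|S|\le l$, and let $T$ be the set that the mask assigns to the coordinates of $\rho$ in $S$. Let $v$ be an observation with $\tilde P_S(v)\ne\tilde Q_S(v)$. It arises from some $(y,\rho)$ with $P(y)\ne Q(y)$. Take $y'$ from Lemma 10(2), and take $\rho'$ from Definition 11 with $u=y\oplus y'$. Then $(y',\rho')$ also produces $v$, so $\tilde P_S(v)=\Omega(\lambda^{Cl'})$. Summing over these $v$,
$$h(\tilde P_S,\tilde Q_S)\le\sum_v\frac{(\tilde P_S(v)-\tilde Q_S(v))^2}{\tilde P_S(v)}=O(\lambda^{2M-Cl'}).\tag{2}$$

If $q$ is too small for Lemma 12, then $k\le C_\eta$. In this case, use Lemma 10 directly, with $n=d$ and $T=S$. This gives (2) with $l'=l\le C_\eta l/k$.

In both cases, the two distributions are at distance $h=\Theta(\lambda^M)$, and $M\ge d/C_\eta$. Hence $\omega(t)=O(t^{2-Cl'/M})$, which proves the theorem. ∎

## 7. Proof of Theorem 1

Lemma 5 gives $\omega(t)=\Omega(t^2)$, and Lemma 7 gives $\omega(t)=O(t)$. The set $\mathcal B_{d,k}$ is a finite union of polynomial images of cubes, so $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0^+$ to $ct^\alpha$, with $c>0$ and $\alpha$ rational (see Basu et al., 2006, Section 3.3). Thus $\omega(t)=\Theta(t^\alpha)$ for a rational $\alpha\in[1,2]$.

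The upper bound on $N(\epsilon)$ follows from Lemma 2, with $t$ a small multiple of $\epsilon/\log(1/\epsilon)$.

For the lower bound, suppose first that $\alpha>1$. A pair that attains $\omega(25d\epsilon)$ has $h_{k+1}\le h_l=O(\epsilon^\alpha)=o(\epsilon)$. Lemma 3 then gives $N(\epsilon)=\Omega(\epsilon^{-\alpha})$. If $\alpha=1$, use the pair of Lemma 7, with $\lambda=\Theta(\epsilon)$ chosen so that $h\ge25d\epsilon$. This pair has $h_{k+1}=O(\epsilon^2)$ and $h_l\le h=O(\epsilon)$, so Lemma 3 gives $N(\epsilon)=\Omega(1/\epsilon)$.

If $l\le2k+1$, Lemma 7 gives $\alpha=2$. If $l\ge2k+2$, the integer $s$ of Lemma 5 satisfies $s\ge l/(3k+3)\ge l/(5k)$, so $\alpha\le2-l/(5kd)<2$. This proves part 1 and the upper bound in part 2. The lower bound in part 2 follows from Theorem 8, and part 3 follows from Lemma 6. ∎

## 8. Discussion

Theorem 1 separates the number of variables needed to *evaluate* a structure, which is $k+1$, from the number needed to *select* one at the fast rate, which is linear in $d$. The assumption $k\ge2$ is necessary. For trees, Daskalakis and Pan (2017) prove that $h\le d\,h_6$, so the argument of Lemma 2 gives the fast rate with $l=6$.

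Our hard networks contain deterministic relations. However, the hypothesis of Lemma 3 survives small perturbations of the conditional probabilities. The lower bounds therefore also hold for learners that need only succeed on strictly positive networks. Near-determinism is essential: if all probabilities are bounded below by a fixed constant, Lemma 4 gives $h=O(h_{k+1})$.

The results concern the exponent of $1/\epsilon$ at fixed $d$. The prefactors in our bounds can be exponential in $d$ or worse, the constants $C_\eta$ are large, and the learner of Section 4 is not efficient. One quantitative question remains near $l=d$. The largest fraction of variables that can be hidden without losing the fast rate is at least $1/(8k^2)$, up to rounding, and by part 2 it tends to zero as $k$ grows. We have not determined its order.

## Appendix A. Proof of Lemma 9

We first build a system whose equations are long, but in which each unknown occurs only a few times. We then shorten the equations.

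### A.1 A system with long equations

Identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$, and let $e_x$ be the unit vectors of $\mathbb R^{\mathbb Z_m}$. Put $a_{x,y}=e_x+e_y-e_{x+y}$, with indices taken modulo $m$.

A *register* is a group of unknowns, and its value is their sum. The system has four stages. Each stage has its own registers $W_x$, of $m^3$ unknowns each, and $Z_{x,y}$, of $48m^2$ unknowns each, for $x,y\in\mathbb Z_m$. In each stage we impose
$$\sum_{x,y}Z_{x,y}\,a_{x,y}=\sum_xW_x\,(e_{x+1}-e_x).\tag{3}$$
For stage $j$, let $A_j=\sum_xW_x$ and $B_j=W_{m-1}+\sum_{x+y\ge m}Z_{x,y}$, where the last sum uses integer addition. We also impose $B_j=A_{j+1}$ for $j=1,2,3$.

Let $U$ consist of the unknowns in the $W$-registers of stage 1, so that $|U|=M$ and $g=A_1$. There are $196M$ unknowns. When each equation is written as a sum of terms $\pm z_e$, each unknown occurs at most four times in total.

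**Property 1.** Let $\nu(v)=\sum_xx\,v_x$. Applying $\nu$ to (3) gives $A_j=mB_j$. Hence $g=m^4B_4$, and since $|g|\le M$, we get $g\in\{-M,0,M\}$. Setting $Z_{x,y}=0$ and $W_x=m^{4-j}$ throughout stage $j$ gives a solution with $g=M$.

**Property 2.** Fix a solution $z$ and a set $T$ of size $t$. If $t>M/1000$, then $z$ itself has cost at most $1000t$. So assume that $t\le M/1000$. We modify each stage separately, outside $T$, so that (3) holds and $A_j=0$. Then $B_j=0$ as well, and the equations between stages hold.

Call a register *frozen* if more than a quarter of its unknowns lie in $T$. Consider a register of size $R$ that is not frozen and has $t'$ unknowns in $T$. Without changing these, it can be given any integer value $c$ with $|c|\le R/2$, using at most $|c|+2t'$ nonzero unknowns.

Say that $Z_{x,y}$ *involves* the residues $x,y,x+y$, and that $W_x$ involves $x,x+1$. A residue is *bad* if more than $m/24$ frozen $Z$-registers involve it, and *good* otherwise. At most $t/(12m^2)$ of the $Z$-registers are frozen, so the number $b$ of bad residues satisfies $b\le6t/m^3\le m/144$.

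A register is *kept* if it is frozen or involves a bad residue, and *free* otherwise. Kept registers will not be changed. We have two bounds on their number.

- At most $4t/m^3+2b\le16t/m^3$ of the $W$-registers are kept. They contain at most $16t$ unknowns.
- Each good residue is involved in at most $m/24+6b\le m/12$ kept $Z$-registers, because any two of $x,y,x+y$ determine the third.

At least $m/2$ of the $W$-registers are free, and together they can hold a total of either sign up to $M/6\ge16t$. Give them values, of total absolute value at most $16t$, that make $A_j=0$. In stage 1, the resulting cost is at most $16t+16t+2t=34t$.

With these new values of $W_x$, put
$$v=\sum_xW_x(e_{x+1}-e_x)-\sum_{\text{kept}}Z_{x,y}\,a_{x,y}.$$
It remains to write $v$ as an integer combination of the free vectors $a_{x,y}$, with coefficients of absolute value at most $24m^2$. The vector $v$ vanishes on bad residues, since $z$ satisfies (3) and every register that involves a bad residue is kept. Also $\nu(v)\equiv A_j=0\pmod m$, and
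$$\|v\|_\infty\le2m^3+2\cdot\tfrac m{12}\cdot48m^2=10m^3.$$

We first find real coefficients. Every vector $u$ satisfies $\sum_{x,y}(u_x/m)a_{x,y}=u$. For $u$ supported on good residues, define
$$Lu=u-\sum_{\text{free}}\frac{u_x}m\,a_{x,y}=\sum_{\text{kept}}\frac{u_x}m\,a_{x,y}.$$
The first expression shows that $Lu$ is supported on good residues. The second then gives $\|Lu\|_\infty\le\|u\|_\infty/6$. Thus $u=\sum_{i\ge0}L^iv$ satisfies $u-Lu=v$ and $\|u\|_\infty\le12m^3$. This represents $v$ with real coefficients $u_x/m$, of absolute value at most $12m^2$.

Round these coefficients to the nearest integers. The remainder $v'$ is an integer vector supported on good residues, with $\nu(v')\equiv0\pmod m$ and $\|v'\|_1\le\frac32m^2$.

**Claim.** *Let $x_1,\dots,x_r$ be good residues, and let $\sigma_i=\pm1$ satisfy $\sum_i\sigma_ix_i\equiv0\pmod m$. Then $\sum_i\sigma_ie_{x_i}$ is a signed sum of at most $5r$ free vectors $a_{x,y}$.*

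*Proof of claim.* Suppose first that $r\le5$. Choose $y_0\in\mathbb Z_m$ uniformly and set $y_i=y_{i-1}+\sigma_ix_i$, so that $y_r=y_0$. The vector $\sigma_ie_{x_i}+e_{y_{i-1}}-e_{y_i}$ equals $a_{x_i,y_{i-1}}$ if $\sigma_i=1$, and $-a_{x_i,y_i}$ otherwise. These $r$ vectors sum to $\sum_i\sigma_ie_{x_i}$. Each is kept with probability at most $1/12$, so for some $y_0$ all of them are free.

Now let $r>5$. More than half of the residues are good, so $\sigma_1x_1+\sigma_2x_2+\sigma_3x_3\equiv x'+x''$ for some good $x',x''$. Apply the first case to $\sum_{i\le3}\sigma_ie_{x_i}-e_{x'}-e_{x''}$. What is left has $r-1$ terms, and induction applies. □

Apply the claim to $v'$. The final coefficients have absolute value at most $12m^2+\frac12+\frac{15}2m^2\le24m^2$. This proves property 2 for the long system, with constant $1000$.

### A.2 Shortening the equations

For some absolute $c>0$ and every $n$, there is a graph on $[n]$ of degree at most $C$ in which every vertex set $A$ has at least $c\min(|A|,n-|A|)$ outgoing edges (see, e.g., Alon, 2021). Write $\partial A$ for these edges. Repeating each edge a constant number of times gives $|\partial A|\ge2|A|$ whenever $|A|\le2n/3$.

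Orient the edges arbitrarily. A *flow* assigns a value in $\{-1,0,1\}$ to each edge, and its *divergence* is the vector of net outflows.

**Lemma 13.** *Let $\varphi$ be a flow with divergence $\xi\in\{-1,0,1\}^n$, and let $S$ be a set of edges. There is a set $T$ of at most $12|S|$ vertices with the following property. Every $\xi'\in\{-1,0,1\}^n$ that sums to zero and agrees with $\xi$ on $T$ is the divergence of a flow that agrees with $\varphi$ on $S$.*

*Proof.* If $|S|>n/12$, take $T=[n]$. Otherwise, let $s(A)$ count the endpoints of edges of $S$ that lie in $A$, with multiplicity. Let $T$ minimize
$$\Psi(A)=|\partial A|-|A|-2s(A)$$
among sets of size at most $2n/3$. Since $\Psi(T)\le\Psi(\emptyset)=0$, we have $|T|\le2s(T)\le4|S|\le n/3$.

Keep $\varphi$ on $S$ and on every edge that touches $T$. The divergence is then correct on $T$. The other vertices have remaining demands $b_i$, which sum to zero. By the integral max-flow min-cut theorem, it suffices to show that for every $A\subseteq[n]\setminus T$, at least $|\sum_{i\in A}b_i|$ unassigned edges leave $A$.

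By taking complements, we may assume that $|A|\le(n-|T|)/2$, so that $|T\cup A|\le2n/3$. Let $e(A,T)$ count the edges between $A$ and $T$. The minimality of $T$ gives
$$0\le\Psi(T\cup A)-\Psi(T)=|\partial A|-2e(A,T)-|A|-2s(A).$$
Therefore
$$\Big|\sum_{i\in A}b_i\Big|\le|A|+e(A,T)+s(A)\le|\partial A|-e(A,T)-s(A).$$
The right-hand side is at most the number of unassigned edges that leave $A$. ∎

*Proof of Lemma 9.* Write each long equation as $\xi_1+\dots+\xi_n=0$, where each $\xi_i$ has the form $\pm z_e$. Introduce a new unknown for each edge of the graph above, and replace the equation by the $n$ equations stating that this flow has divergence $\xi$. The new system has the required size, and its equations have bounded length.

The new equations sum to the old one. Conversely, Lemma 13 with $\varphi=0$ and $S=\emptyset$ extends every old solution to a new one. So property 1 is preserved.

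For property 2, fix a solution and a set of $t$ unknowns. Apply Lemma 13 in each graph to the edges in this set. Collect the original unknowns that lie in the set or appear at one of the resulting vertices. There are at most $12t$ of them. Section A.1 gives a solution of the long system that preserves them and has cost at most $12000t$. Lemma 13 extends it without changing the specified edges. ∎

## Appendix B. Proof of Lemma 12

By Definition 11, an $(l,l')$-mask followed by an $(l',l'')$-mask is an $(l,l'')$-mask. We compose two layers. Put $K=2^{13}$.

**The first layer.** There is $\Delta=\Delta(\eta)$ with the following property. For every $n'$, some $\Delta$-regular bipartite multigraph with $n'$ vertices per side has an edge between every left set of size at least $\eta n'/4$ and every right set of size at least $n'/(3K)$. Indeed, a union of $\Delta$ random perfect matchings fails with probability at most $4^{n'}(1-\frac1{3K})^{\Delta\eta n'/4}$.

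Set $b=\lceil2^{\Delta+2}/\eta\rceil$, $n=\lfloor d/(bK+1)\rfloor$ and $n'=Kn$. Split the $d-n$ inputs into $n'$ blocks of $b$ bits, one for each left vertex, and ignore the at most $bK$ remaining bits. Each block writes the $\Delta$ lowest binary digits of its Hamming weight on its $\Delta$ edges. Each right vertex outputs the XOR of the bits on its edges.

Let $|S|\le l$. Call a block *open* if at least $2^\Delta$ of its bits lie outside $S$. The edge bits of an open block can be set arbitrarily without changing the inputs in $S$. So we may take $T$ to be the set of outputs that have no open neighbor.

Every block that is not open meets $S$, and so regularity gives $|T|\le l$. Moreover, when $d\ge C_\eta$, the number of block bits outside $S$ is at least
$$\eta d-n-bK\ge\eta d/2\ge\eta bn'/2.$$
Blocks that are not open account for at most $2^\Delta n'\le\eta bn'/4$ of these bits. Hence at least $\eta n'/4$ blocks are open, and $|T|\le n/3$. The first layer is therefore an $(l,\min(l,n/3))$-mask, in which each output depends on at most $\Delta b$ inputs.

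**The second layer.** Let $r=\lfloor q/(\Delta b)\rfloor$, which is at least $4$ when $q\ge C_\eta$. Write $|\cdot|$ for Hamming weight.

**Claim.** *There is a matrix $\Gamma\in\mathbb F_2^{n\times Kn}$, with rows of weight at most $r$, such that $|u^\top\Gamma|\ge\frac12\min(r|u|,n)$ for every $u$.*

*Proof of claim.* Let each row be a sum of $r$ independent uniform unit vectors. Fix $u$ of weight $j\ge1$, and put $L=\min(rj,n)$. The vector $u^\top\Gamma$ is the endpoint of a random walk of $rj$ steps on the cube. If its weight is below $L/2$, then more than $L/4$ of the last $L$ steps decrease the weight, each from a weight of at most $2L$. This has probability at most
$$2^L\Big(\frac{2L}{Kn}\Big)^{L/4}=4^{-L}(L/n)^{L/4}.$$
In a union bound, the vectors with $rj\ge n$ contribute at most $2^n4^{-n}\le1/2$. For each $j$ with $rj<n$, the vectors of weight $j$ contribute at most
$$(en/j)^j\,4^{-rj}\,(rj/n)^j=(er4^{-r})^j\le20^{-j}.$$
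The total is less than one. □

The second layer is the map $\sigma\mapsto\Gamma\sigma$. Let $S$ be a set of at most $l'\le n/3$ of its inputs, and let $V$ be the subspace of all $u$ for which $u^\top\Gamma$ is supported in $S$. By the claim, every $u\in V$ has weight at most $2l'/r$.

Let $T$ be the union of the supports of the members of $V$. A uniform member of $V$ has expected weight $|T|/2$, so $|T|\le4l'/r$. The columns of $\Gamma$ outside $S$ span $V^\perp$, which contains every vector that vanishes on $T$. Thus this layer is an $(l',4l'/r)$-mask.

The composition is an $(l,4l/r)$-mask, in which each output depends on at most $r\Delta b\le q$ inputs. Since $r\ge q/(2\Delta b)$ and $n\ge d/(2bK+2)$, the lemma follows. ∎
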